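# Random Features Are Optimal at Every Memory Size for Genuinely Online Detection of Small Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many memory-efficient change detectors store only running sums of random features. We show that, for small changes and an unknown pre-change distribution, there is essentially no better way to use memory. Take any detector with $M$ bits, and consider all changes that it can flag after $n$ pre-change observations. We construct one test, based on $O(M)$ random features and $O(n)$ observations, that detects all of them. This holds for every $M$ and every class of changes in a $k$-dimensional family, once $n$ exceeds a fixed polynomial in $k$. On a dyadic grid, these tests form a window-free detector with distribution-free false alarm control, at a logarithmic cost in memory and delay. The trade-off between memory and observations thus becomes a question about linear measurements in Gaussian noise, which we solve for $\ell_p$ norms, the operator norm and smooth densities. If the pre-change distribution is known, the theorem fails by a polynomial factor.

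## 1 Introduction

An online change detector reads a stream once and should raise an alarm soon after the distribution of the data changes. Kalinke and Gavioli-Akilagun [15] call a detector *genuinely online* if it needs neither the pre-change distribution nor a reference sample from it. They build one by keeping sums of random Fourier features on a dyadic grid. Its delay is minimax optimal, up to logarithms, when changes are measured by the maximum mean discrepancy (MMD) of the chosen kernel.

Their result leaves two questions open. First, random features are used to save resources, but the lower bound in [15] places no limit on resources. It does not say whether feature sums are a good use of a given amount of memory. A detector could instead retain selected observations, learn features from the stream, or run an iterative method. Second, the optimality concerns a distance tailored to the method. It does not cover sparse or low-rank changes, for example.

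We answer both questions for small changes. Our measure of performance is the *horizon*: the number of observations needed on each side of a change. This is the form of the guarantee in [15, Theorem 3], where the required pre-change length and the delay are of the same order. The contributions are the following.

- **Optimality at every memory size:** Every genuinely online detector with $M$ bits is matched by $O(M)$ random features, with a constant-factor loss in the number of observations (Theorem 2). The features do not depend on the data, and the class of changes is arbitrary.
- **A matching algorithm:** Such feature tests yield a window-free detector that controls false alarms under every distribution (Theorem 1).
- **Explicit trade-offs:** We determine the optimal horizons in Table 1 (Theorem 3). We also show that a detector that knows the pre-change distribution can beat all feature tests polynomially (Theorem 4).

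Section 2 discusses earlier work and Section 3 sets up the problem. The detector is in Section 4, its optimality in Section 5, examples in Section 6 and limitations in Section 7. Proofs are in the appendix.

**Table 1:** Optimal horizon with $M\le k$ bits for small changes of size $\Delta$, up to logarithmic factors in horizon and memory.

| Size of the change | Horizon |
|---|---|
| $\ell_p$ norm of $k$ coefficients, $2\le p\le\infty$ | $\Delta^{-2}\max\{k/M,\ (k^2/M)^{1/p}\}$ |
| Operator norm of a $d\times d$ matrix, $k=d^2$ | $\Delta^{-2}d^2/\sqrt M$ |
| $L^2$ norm in dimension $d$, smoothness $s\ge 3d$, $k\asymp\Delta^{-d/s}$ | $\Delta^{-2-d/s}/\sqrt M$ |

## 2 Related work

Random Fourier features [20] underlie several detectors [14, 15, 17]. Optimal delays with an unknown pre-change distribution are studied in [3, 21, 24], whose lower bounds do not restrict memory.

Memory and communication lower bounds are available for particular testing problems. These include correlations [4], uniformity [5], two-party closeness testing [1], and planted or high-dimensional structures [6, 25]. The $M^{-1/2}$ law that we obtain for $p=2$ agrees with the trade-off for closeness testing in [1, 5]. General comparisons between bounded-memory learners and statistical query algorithms appear in [7, 22]. They lose polynomial factors, so they do not determine a trade-off curve.

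Closest in spirit is the theorem of Li, Nguyen and Woodruff [18] that turnstile streaming algorithms can be replaced by linear sketches. See [10, 13] for shorter streams and [16] for counterexamples. These reductions exploit correctness on adversarially chosen updates. A change detector only has to work on two i.i.d. segments, so they do not apply. We know of no earlier equivalence of this strength for i.i.d. data.

Several ingredients of our proof have known origins. The moment bound in Lemma 2 is a version of the Fisher information bound of Barnes, Han and Özgür [2]. That adaptive linear measurements leave a Gaussian prior Gaussian is classical, and it underlies results on adaptivity in information-based complexity [23]. The examples use the second moment method [12], the conditioning argument of [19], geometric subsampling [11] and the noisy power method [9].

## 3 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the Euclidean norm.

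### 3.1 Problem statement

We observe independent $X_1,X_2,\ldots$ in a measurable space $\mathcal X$. They have law $P$ up to time $\eta$ and law $Q$ afterwards. We write $\mathbb P_\eta$ for the joint law, with $\eta=\infty$ meaning no change.

A *detector* has a random seed $\omega$, independent of the data, and states
$$S_t=F_t(\omega,S_{t-1},X_t),$$
where $S_0$ is fixed and the $F_t$ are arbitrary measurable maps. Its stopping time $N$ is the first visit to an absorbing alarm state. It *uses $M$ bits up to time $n$* if, for each seed, each of $S_1,\ldots,S_n$ takes at most $2^M$ values. The seed and the maps are read-only and are not counted.

Changes are described by their coefficients in an orthonormal system.

**Assumption 1.** There are a probability measure $\lambda$ on $\mathcal X$ and a map $\psi:\mathcal X\to\mathbb R^k$ with $\mathbb E_\lambda\psi=0$, $\mathbb E_\lambda\psi\psi^{\mathsf T}=I$ and $\sup_x\|\psi(x)\|\le\Lambda$.

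Necessarily $k\le\Lambda^2$. Equality holds for sine–cosine pairs on the torus, for Walsh functions, and for a complete system on $k+1$ equally likely letters. We put
$$n_0=C_0\Lambda^{10},$$
where $C_0$ is a sufficiently large absolute constant. The *change vector* is $\theta=\mathbb E_Q\psi-\mathbb E_P\psi$.

For $\|\mu\|\le1/\Lambda$, let $P_\mu=(1+\langle\mu,\psi\rangle)\lambda$, so that $\mathbb E_{P_\mu}\psi=\mu$. Let $\mathcal B=\{\mu:\|\mu\|\le1/(2\Lambda)\}$. We ask little of the detectors that we compete with.

1. A detector is *genuinely online* if $\mathbb P_\infty(N<\infty)\le1/10$ for every $P=P_\mu$ with $\mu\in\mathcal B$.
2. It *flags $\theta\in\mathcal B$ at horizon $n$* if $\mathbb P_\eta(N<\infty)\ge9/10$ for every $\eta\ge n$ and every pair $(P,Q)=(P_\mu,P_{\mu+\theta})$ with $\mu\in\mathcal B$.

Thus a competitor need only work on a small parametric family, and its delay is unrestricted. Our detector will work non-parametrically, with a delay comparable to $n$.

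### 3.2 Feature tests

A random $r\times k$ matrix $A$ defines $r$ random features $A\psi(x)$. After scaling, the difference of their averages over two samples is approximately Gaussian with mean proportional to $A\theta$. This motivates the following definition.

**Definition 1.** An *$(r,n)$-test* for $\Theta\subseteq\mathbb R^k$ is a random pair $(A,\varphi)$, with $A\in\mathbb R^{r\times k}$, $\|A\|_{\rm op}\le1$ and $\varphi:\mathbb R^r\to\{0,1\}$, such that for an independent $Z\sim\mathcal N(0,I_r)$,
$$\mathbb P(\varphi(Z)=1)\le\tfrac15,\qquad \mathbb P\big(\varphi(\sqrt n\,A\theta+Z)=1\big)\ge\tfrac45\quad\text{for all }\theta\in\Theta.$$

We may increase $n$ by shrinking $A$. We may also assume $r\le k$, because the component of the observation orthogonal to the range of $A$ is independent noise that the test can generate itself.

## 4 Online change detection via feature tests

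Fix $\alpha\in(0,1)$ and an integer $B\ge1$. For each power of two $n\ge n_0$, suppose that an $(r_n,n)$-test for a possibly empty set $\Theta_n$ is given.

### 4.1 The stopping time

We run the following procedure for all these $n$ in parallel. Put $w=4Bn$, and call $2w$ consecutive observations a *batch*. Divide the times after $n$ into consecutive windows $W_1,W_2,\ldots$, where $W_i$ contains
$$\ell_i=\lceil700\log(2ni/\alpha)\rceil$$
batches.

The $i$th local test takes $\ell_i$ votes. Vote $j$ draws a fresh copy of $(A,\varphi)$ and uses the features $z=A\psi/\sqrt{2B}$. By Algorithm 1, it computes summaries $Y_1,Y_2,Y_3$ of the $j$th batches of $W_i$, $W_{i+1}$ and $W_{i+3}$. The vote is positive if
$$\varphi\Big(\frac{Y_3-Y_1}{\sqrt2}\Big)=1\quad\text{and}\quad\varphi\Big(\frac{Y_2-Y_1}{\sqrt2}\Big)=0.\tag{1}$$
The stopping time $N$ is the first time at which a local test finishes with at least $0.54\,\ell_i$ positive votes.

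### 4.2 The algorithm

A summary is a normalized feature sum plus artificial noise. The noise raises the unknown covariance $\Sigma$ of the features to the identity, as Definition 1 requires. Storing $\Sigma$ would take $r^2$ numbers, so we generate the noise by matrix–vector products.

**Algorithm 1** (summary of one batch).

1. Sum $z(X_t)$ over the first $w$ observations, and call the result $U$.
2. Put $L=\lceil3\log w\rceil$ and $w'=\lfloor w/(2L)\rfloor$. Draw fresh independent $g,g'\sim\mathcal N(0,I_r)$ and set $v_0=g$.
3. For $j=1,\ldots,L$, read $w'$ new pairs $(X,X')$. With $\delta=z(X)-z(X')$, accumulate
$$v_j=\frac{2}{3w'}\sum_{\text{pairs}}\delta\,\langle\delta,v_{j-1}\rangle.$$
4. Return
$$Y=\frac{U}{\sqrt w}+\frac{\sqrt3}{2}\sum_{j=0}^L(-1)^j\binom{1/2}{j}v_j+\frac{g'}2.$$

The last sum is accumulated during step 3, so only $O(1)$ vectors are stored. Summands and stored numbers are rounded to multiples of $w^{-2}$. If a stored number exceeds $w^4$ in absolute value, the algorithm returns $0$.

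At time $t$, only scales $n\le t$ are active. Each has at most four unfinished local tests, and their indices satisfy $ni\le t$. Hence the memory in bits is
$$O\Big(\max_{n\le t}r_n\cdot\log(2t/\alpha)\,\log^2(2Bt)\Big).\tag{2}$$

### 4.3 Theoretical results

**Theorem 1.** *For every distribution $P$ on $\mathcal X$, the stopping time of Section 4.1 satisfies $\mathbb P_\infty(N<\infty)\le\alpha$. Suppose further that*
$$\operatorname{Cov}_P\psi\preceq BI,\qquad\operatorname{Cov}_Q\psi\preceq BI,\tag{3}$$
*and that the change vector lies in $\Theta_n$. Put $D=CBn\log(2\eta/\alpha)$. If $\eta\ge D$, then $\mathbb P_\eta(N\le\eta+D)\ge1-\alpha$.*

Condition (3) holds whenever $P$ and $Q$ have $\lambda$-densities bounded by $B$. The densities need not lie in any parametric family.

## 5 Optimality of random features

The following theorem is the main result.

**Theorem 2.** *Let Assumption 1 hold, and let $n\ge n_0$ and $M\ge1$ be integers. Consider any genuinely online detector that uses $M$ bits up to time $n$. Let $\Theta$ be the set of all changes that it flags at horizon $n$. Then there is an $(r,Cn)$-test for $\Theta\cup\mathcal B^c$ with $r\le CM$.*

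The constant does not depend on $k$, $\psi$, $M$ or the detector, and the detector may use unlimited memory after time $n$. Applying Theorem 2 at every power of two, and then Theorem 1, gives the sequential statement.

**Corollary 1.** *Suppose a genuinely online detector uses $M(t)$ bits up to time $t$, with $M(t)$ non-decreasing. Then there is a single detector of the form in Section 4 with the following properties.*

1. *It uses $O\big(M(t)\log(2t/\alpha)\log^2(2Bt)\big)$ bits up to time $t$.*
2. *Its false alarm probability is at most $\alpha$ under every distribution.*
3. *Let $\theta$ lie outside $\mathcal B$ or be flagged by the given detector at horizon $n$, where $n\ge n_0$. Put $D=CBn\log(2\eta/\alpha)$. For all $P,Q$ satisfying (3) with change vector $\theta$, and all $\eta\ge D$, its delay is at most $D$ with probability at least $1-\alpha$.*

The proof of Theorem 2 has three steps.

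First, the effect of a block of observations on the detector's state can be simulated from one noisy linear measurement of the pre-change parameter $\mu$. The memory bound limits the strength of this measurement.

Second, the measurements are chosen adaptively, but all of them precede the change. They can adapt to $\mu$ and not to $\theta$. Under a wide Gaussian prior, they leave an exactly Gaussian uncertainty about $\mu$, with a precision matrix $H$ of trace $O(nM)$. Even if $Q$ is then revealed, all that is learned about the change is $\theta+\mathcal N(0,H^{-1})$.

Third, $H$ has full rank, but for the purpose of testing it can be compressed to $O(M)$ dimensions. If the signal is strong, the norm of a random projection reveals it. If it is weak, the full observation can be simulated from the projection.

## 6 Examples

By Theorems 1 and 2, it suffices to analyze feature tests. For $2\le p\le\infty$, put
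$$\rho_p(M)=\max\{k/M,\ (k^2/M)^{1/p}\}.$$
When $k=d^2$, we also view $\theta$ as a $d\times d$ matrix and put $\rho_{\rm op}(M)=d^2/\sqrt M$.

**Theorem 3.** *Let $1\le M\le k$, let $\|\cdot\|_*$ be one of these norms, and let $\Theta=\{\theta:\|\theta\|_*\ge\Delta\}$.*

1. *If a genuinely online detector uses $M$ bits up to time $n\ge n_0$ and flags all of $\Theta\cap\mathcal B$ at horizon $n$, then*
$$n\ge\frac{c\,\rho_*(M)}{\Delta^2\sqrt{\log(2k)}}.$$
*It suffices that the detector flags the changes with $\Delta\le\|\theta\|_*\le2\Delta$.*
2. *There is an $(r,n)$-test for $\Theta$ with $r\le CM$ and $n=C\rho_*(M)\Delta^{-2}\log^3(2k)$.*

For $2<p<\infty$, the curve changes slope at $M=k^{(p-2)/(p-1)}$.

**Smooth densities.** On the $d$-dimensional torus, with $d$ fixed, consider densities bounded by $2$. Suppose their difference has $L^2$ norm at least $\Delta$ and lies in the unit Sobolev ball of order $s\ge3d$. Let $\psi$ consist of the lowest $k\asymp\Delta^{-d/s}$ Fourier modes.

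With a large implied constant, these modes retain $L^2$ norm $\Delta/2$, so part 2 applies. With a small one, the Sobolev ball contains all $\theta$ with $\|\theta\|\le2\Delta$, so part 1 applies. Since $n_0=O(\Delta^{-5/3})$ is negligible, we obtain the last row of Table 1. At $M\asymp k$ this is the classical rate $\Delta^{-2-d/(2s)}$ [12].

**The cost of not knowing $P$.** Let $\lambda$ be uniform on $\{\pm1\}^d\times\{\pm1\}^d$ and $\psi(x,x')=x{x'}^{\mathsf T}$. Then $\theta$ is a change in the cross-correlation matrix.

**Theorem 4.** *For $0<\Delta\le1$, there is a one-pass test of $\lambda$ against $\{P_\theta:\theta\in\mathcal B,\ \|\theta\|_{\rm op}\ge\Delta\}$ with both error probabilities at most $1/10$. It uses $n=O(d\Delta^{-2}\log^2(2d))$ observations and $O(d\log^2(2n))$ bits.*

Ignoring logarithms, a known $P$ therefore allows the rate $d/\Delta^2$ with $d$ bits. By Theorem 3 and its proof, feature tests and genuinely online detectors need $d^{3/2}/\Delta^2$ observations at this memory size. They reach $d/\Delta^2$ only with memory $d^2$. So Theorem 2 depends on the detector being genuinely online.

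## 7 Limitations

Theorem 2 requires $n\ge C_0\Lambda^{10}$, which is of order $k^5$ in the standard examples. It is therefore a result about small changes, and we do not claim that this exponent is best possible. The horizon includes the pre-change observations. We have not ruled out that a detector with a much longer run-in period attains a smaller delay.

The reduction concerns writable memory. It bounds neither the running time nor the size of the seed, and the rule $\varphi$ need not be the Euclidean norm used in [15]. Finally, the logarithmic factors in (2) have not been optimized, and the observations are assumed independent.

## A Appendix

Appendix A.1 proves the theorems. It relies on four lemmas, proved in Appendix A.2, and on the known results recalled in Appendix A.3.

### A.1 Proofs

#### A.1.1 Proof of Theorem 1

The votes of one local test use disjoint batches and independent randomness, so they are independent.

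Suppose there is no change. Given $(A,\varphi)$, the summaries $Y_1,Y_2,Y_3$ are i.i.d. Exchanging $Y_2$ and $Y_3$ turns (1) into a disjoint event of the same probability. Hence a vote is positive with probability at most $1/2$, whatever $P$ is. By Hoeffding's inequality, local test $i$ at scale $n$ raises an alarm with probability at most
$$\exp\big(-2(0.04)^2\ell_i\big)\le\big(\alpha/(2ni)\big)^2.$$
The sum over all $n,i\ge1$ is at most $\alpha$.

Now let $\theta\in\Theta_n$, and let $W_{i+2}$ be the window at scale $n$ that contains time $\eta+1$. The condition $\eta\ge D$ ensures that this window exists and that $i\ge1$. Then $W_i$ and $W_{i+1}$ are drawn from $P$, and $W_{i+3}$ is drawn from $Q$.

By (3), $\operatorname{Cov}z\preceq I/2$ under both laws. By Lemma 1, given $(A,\varphi)$, we may replace the three summaries by independent Gaussians with identity covariance, at a cost of $3/200$ in total variation. Since $w=4Bn$, the two arguments in (1) then have laws $\mathcal N(\sqrt nA\theta,I)$ and $\mathcal N(0,I)$. So a vote is positive with probability at least
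$$1-\tfrac15-\tfrac15-\tfrac3{200}>0.58.$$
By Hoeffding's inequality, the local test fails to raise an alarm with probability at most $\alpha$. It finishes by time $\eta+8Bn(\ell_{i+2}+\ell_{i+3})$. This is at most $\eta+D$, because $ni\le\eta$. ∎

#### A.1.2 Proof of Theorem 2

Replace $M$ by $\min(M,k)$; Lemma 2 covers both cases. Split the first $n$ times into blocks whose lengths $b_j$ lie in $[\Lambda^2M,4\Lambda^2M]$.

**Step 1: simulating the detector.** Given the seed and the state before block $j$, the state after it is a function of that block. Starting from $S_0$, replace these transitions one after another by the simulation in Lemma 2. At block $j$, the simulation draws a vector $a_j$ whose law depends only on the seed and the current simulated state. It accesses $\mu$ only through
$$y_j=\langle a_j,\mu\rangle+\xi_j,\qquad\xi_j\sim\mathcal N(0,1).$$
This procedure is defined for every $\mu\in\mathbb R^k$. Let $R$ be its record, consisting of the seed, all auxiliary draws of states, and the pairs $(a_j,y_j)$. Let $\tilde S$ be its final state, which is a function of $R$.

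Draw $\mu\sim\mathcal N\big(0,\frac{k}{nM}I\big)$. With probability at least $0.99$,
$$\|\mu\|^2\le\frac{100k^2}{nM}.\tag{4}$$
Since $n\ge C_0\Lambda^{10}$ and $k\le\Lambda^2$, (4) implies $\mu\in\mathcal B$ and $b_j\|\mu\|^2\le1/4$. For such a $\mu$, Lemma 2 and the chain rule bound the Kullback–Leibler divergence of the true sequence of block-end states from the simulated one by
$$40\sum_jb_j^2\|\mu\|^4\le160\,n\Lambda^2M\|\mu\|^4\le\frac{C\Lambda^2k^4}{nM}\le\frac C{C_0}.$$
By Pinsker's inequality, for large $C_0$,
$$\operatorname{TV}\big((\omega,S_n),(\omega,\tilde S)\big)\le0.01\quad\text{for every }\mu\text{ satisfying (4)}.\tag{5}$$

**Step 2: reduction to a Gaussian experiment.** Given the earlier record, the auxiliary draws do not depend on $\mu$. So the likelihood of $R$, as a function of $\mu$, is proportional to $\prod_j\exp(-(y_j-\langle a_j,\mu\rangle)^2/2)$. Therefore
$$\mu\mid R\sim\mathcal N(\hat\mu,H^{-1}),\qquad H=\frac{nM}kI+\sum_ja_ja_j^{\mathsf T},\qquad\hat\mu=H^{-1}\sum_jy_ja_j.\tag{6}$$

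Let $\beta(\omega,s,\nu)$ be the probability that the detector ever reaches its alarm state, when it has seed $\omega$, is in state $s$ at time $n$, and then reads i.i.d. data from $P_\nu$. Put $\beta=0$ if $\|\nu\|>1/\Lambda$. Define the randomized test
$$\phi_R(y)=\beta\big(\omega,\tilde S,\hat\mu+H^{-1/2}y\big),\qquad y\in\mathbb R^k.$$
Neither this test nor the law of $R$ involves $\theta$.

Let $Z\sim\mathcal N(0,I_k)$ be independent of $R$. By (6), the pair $(R,\hat\mu+H^{-1/2}Z)$ has the same law as $(R,\mu)$. Hence, for every $\theta$,
$$\mathbb E\,\phi_R(H^{1/2}\theta+Z)=\mathbb E\,\beta(\omega,\tilde S,\mu+\theta).$$
For fixed $\mu,\theta\in\mathcal B$, replacing $\tilde S$ by $S_n$ on the right gives the detector's alarm probability for the change from $P_\mu$ to $P_{\mu+\theta}$ at time $n$. So (4) and (5) yield
$$\mathbb E\,\phi_R(Z)\le0.12,\qquad\mathbb E\,\phi_R(H^{1/2}\theta+Z)\ge0.88\quad\text{for all }\theta\in\Theta.\tag{7}$$

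**Step 3: the size of $H$.** By Lemma 2, $\mathbb E\|a_j\|^2\le Cb_jM$, so $\mathbb E\operatorname{tr}H\le CnM$.

Let $\Gamma_j$ be the conditional mean of $a_ja_j^{\mathsf T}$ given the past. Lemma 2 gives $\sum_j\Gamma_j\preceq2\pi nI$. Martingale differences are orthogonal, so
$$\mathbb E\Big\|\sum_j(a_ja_j^{\mathsf T}-\Gamma_j)\Big\|_F^2\le\sum_j\mathbb E\|a_j\|^4\le Cn\Lambda^2M^3\le Cn^2.$$
Together with $M\le k$, this gives $\mathbb E\|H\|_{\rm op}\le Cn$. By Markov's inequality, with probability at least $0.99$,
$$H\preceq CnI\quad\text{and}\quad\operatorname{tr}H\le CnM.\tag{8}$$

**Step 4: compression.** Draw $R$ as part of the randomness of the new test; this needs no data. If (8) fails, take $A=0$ and $\varphi=0$. Otherwise apply Lemma 3 to $(H,\phi_R)$, with $Cn$ in place of $n$. By (7), the resulting test rejects with probability at most $0.13$ at $\theta=0$, and at least $0.86$ at every $\theta\in\Theta$.

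Finally, if $\theta\notin\mathcal B$, then (6) gives
$$\theta^{\mathsf T}H\theta\ge\frac{nM}{4k\Lambda^2}\ge\frac{C_0M}4.$$
For large $C_0$ this exceeds $60\sqrt r$. By part 3 of Lemma 3, the test then rejects with probability at least $0.98$. ∎

#### A.1.3 Proof of Theorem 3

**Lower bounds.** By Theorem 2, it suffices to prove the bound, with $r$ in place of $M$, for any $(r,n)$-test for $\{\Delta\le\|\theta\|_*\le2\Delta\}$ with $r\le k$. For each prior below, let $H$ be the matrix given by Lemma 4.

*One coordinate.* Take $\theta=\Delta e_i$ with $i$ uniform. Then $1\le\mathbb E\,\theta^{\mathsf T}H\theta\le\Delta^2nr/k$, so $n\ge k/(r\Delta^2)$. This completes the $\ell_p$ bound when $p=\infty$ or $k<1600$.

*Many coordinates.* Otherwise, put $q=r^{-1/2}$ and $a=\Delta(kq/2)^{-1/p}$. Let the $\theta_i$ be independent, equal to each of $\pm a$ with probability $q/2$, and zero otherwise. Since $kq\ge40$, Chebyshev's inequality gives $\Delta\le\|\theta\|_p\le2\Delta$ with probability at least $9/10$.

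The rows of $H$ have norm at most $n$. By the inequalities of Markov and Hoeffding, the event
$$\mathcal G=\Big\{\|H\theta\|^2\le20a^2qn^2r,\quad\|H\theta\|_\infty\le an\sqrt{2\log(40k)}\Big\}$$
has probability at least $9/10$.

Suppose $a^2n\le c/\sqrt{\log(2k)}$. For $\theta\in\mathcal G$ we then have $a\|H\theta\|_\infty\le1$. For an independent copy $\theta'$, it follows that
$$\mathbb E_{\theta'}e^{\langle H\theta,\theta'\rangle}=\prod_i\big[1+q\big(\cosh(a(H\theta)_i)-1\big)\big]\le e^{qa^2\|H\theta\|^2}\le e^{20a^4n^2}\le1.1.$$
This contradicts Lemma 4. Hence $n\ge c(k^2/r)^{1/p}\Delta^{-2}/\sqrt{\log(2k)}$.

*Operator norm.* Take $\theta=(\Delta/d)\,\xi\zeta^{\mathsf T}$ with independent uniform sign vectors $\xi$ and $\zeta$. As a vector, $\theta$ has covariance $(\Delta/d)^2I$. So $\mathcal G=\{\|H\theta\|^2\le10\Delta^2n^2r/d^2\}$ has probability at least $9/10$.

For $\theta\in\mathcal G$, let $\sigma_i$ be the singular values of $(\Delta/d)H\theta$, viewed as a matrix. Then $\sum_i\sigma_i^2\le10\Delta^4n^2r/d^4$. Since $\cosh t\le e^{t^2/2}$, replacing the two sign vectors of $\theta'$ in turn by Gaussian vectors can only increase the exponential moment. If $n\le cd^2/(\Delta^2\sqrt r)$, we get
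$$\mathbb E_{\theta'}e^{\langle H\theta,\theta'\rangle}\le\prod_i(1-\sigma_i^2)^{-1/2}\le\Big(1-\sum_i\sigma_i^2\Big)^{-1/2}\le1.1,$$
again contradicting Lemma 4.

**Upper bounds.** Since $\|\theta\|\ge\|\theta\|_{\rm op}$ and $\rho_2=\rho_{\rm op}$, it suffices to treat $\ell_p$. Let $n=C\rho_p(M)\Delta^{-2}\log^3(2k)$ and $L=\lfloor\log_2k\rfloor+1$. For $0\le j<L$, let $D_j$ be diagonal with independent Bernoulli$(2^{-j})$ entries. Put
$$H=\frac nL\sum_{j<L}\min(1,2^jM/k)\,D_j.$$
Then $\frac{nM}{Lk}I\preceq H\preceq nI$, and $\operatorname{tr}H\le100nM$ with probability at least $0.99$. On this event, apply Lemma 3, with $100n$ in place of $n$, to
$$\phi(y)=\mathbf 1\{\|y\|_\infty>t\},\qquad t=\sqrt{2\log(200k)}.$$
Off this event, accept. The test $\phi$ has size at most $0.01$. Its power is at least $0.99$ if $H_{ii}\theta_i^2\ge4t^2$ for some $i$.

Let $\|\theta\|_p\ge\Delta$. Since $\sum_{s\le k}1/s\le1+\log k$, there is an $s$ such that $s$ coordinates satisfy
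$$\theta_i^2\ge\frac{\Delta^2s^{-2/p}}{1+\log k}.$$

If $s\ge k/\sqrt M$, then
$$\theta^{\mathsf T}H\theta\ge\frac{nM}{Lk}\cdot\frac{\Delta^2(k/\sqrt M)^{1-2/p}}{1+\log k}\ge60\sqrt r,$$
and part 3 of Lemma 3 applies.

If $s<k/\sqrt M$, take the largest $j$ with $2^j\le\max(1,s/4)$. With probability at least $1-e^{-4}$, $D_j$ selects one of the $s$ coordinates. For that coordinate, $H_{ii}\ge(n/L)\min(1,sM/(8k))$. Since $s^{2/p}\max(1,k/(sM))\le\rho_p(M)$, it satisfies $H_{ii}\theta_i^2\ge4t^2$.

In every case, the error probabilities add up to less than $1/5$. ∎

#### A.1.4 Proof of Theorem 4

Put $L=\lceil\log_2(2d)\rceil$ and $w=\lceil10^4dL/\Delta^2\rceil$. Let $T_j$ be the average of $x{x'}^{\mathsf T}$ over the $j$th group of $w$ observations. Start from a uniform sign vector $v_0$. Compute $v_j=T_jv_{j-1}$ for odd $j$ and $v_j=T_j^{\mathsf T}v_{j-1}$ for even $j$. Reject if $\|v_L\|\ge\Delta^L/4$.

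The products can be accumulated in one pass. The entries of $w^jv_j$ are integers bounded by $(wd)^j$, which gives the memory bound.

The density of $P_\theta$ is at most $2$, so $\operatorname{Var}(u^{\mathsf T}T_jv)\le2\|u\|^2\|v\|^2/w$ for fixed $u,v$. With $\sigma=\|\theta\|_{\rm op}$, it follows that
$$\mathbb E\|v_j\|^2\le d\,(\sigma^2+2d/w)^j.$$
If $\theta=0$, Markov's inequality bounds the rejection probability by $16d\cdot5000^{-L}\le0.01$.

If $\sigma\ge\Delta$, let $u_j$ be the top right singular vector for even $j$, and the corresponding left one for odd $j$. Then $m_j=\sigma^{-j}\langle u_j,v_j\rangle$ is a martingale, and
$$\mathbb E(m_L-m_0)^2\le\frac{2dL}{w\sigma^2}\Big(1+\frac{2d}{w\sigma^2}\Big)^L\le10^{-3}.$$
As $\mathbb Em_0^2=1$ and $\mathbb Em_0^4\le3$, the Paley–Zygmund inequality gives $\mathbb P(|m_0|\ge1/2)\ge3/16$. So $|m_L|\ge1/4$, which forces rejection, with probability at least $3/16-0.016>1/6$.

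Repeat the procedure a large constant number of times, and reject if more than a tenth of the runs do. Both errors are then at most $1/10$. ∎

### A.2 Auxiliary results

**Lemma 1 (Gaussian summaries).** *Let $z:\mathcal X\to\mathbb R^r$ satisfy $r\le k$, $\|z\|\le\Lambda$ and $\Sigma=\operatorname{Cov}_Pz\preceq I/2$. If $w\ge n_0$, the output of Algorithm 1 on i.i.d. data from $P$ is within $1/200$ of $\mathcal N(\sqrt w\,\mathbb E_Pz,I)$ in total variation.*

*Proof.* First assume exact arithmetic. Put $T=\frac43\Sigma$, so that $\|T\|_{\rm op}\le2/3$. Step 3 computes $v_j=\hat T_jv_{j-1}$, where the $\hat T_j$ are independent, have mean $T$, and satisfy
$$\mathbb E\|(\hat T_j-T)v\|^2\le\varepsilon^2\|v\|^2,\qquad\varepsilon=3\Lambda^2/\sqrt{w'}\le1/12.$$
By induction, in root mean square,
$$\|v_j\|\le(3/4)^j\sqrt r,\qquad\|v_j-T^jg\|\le j\varepsilon(3/4)^{j-1}\sqrt r.$$
By the binomial series, the middle term in step 4 is therefore within expected distance
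$$16\varepsilon\sqrt r+2(2/3)^L\sqrt r\le C\Lambda^3\sqrt{\log(w)/w}$$
of $(\frac34I-\Sigma)^{1/2}g$.

Rounding adds $O(\sqrt r\,w^{-2})$ to each step of these recursions and $O(\sqrt r\,w^{-3/2})$ to $U/\sqrt w$, which does not affect the bound. Overflow requires $\|g'\|>w$ or $\max_j\|v_j\|>w$, and so has probability $O(1/w)$. The vector $g'$ is read from the seed, unrounded, whenever $Y$ is used. Since
$$\operatorname{TV}\big(\mathcal N(x,I/4),\mathcal N(x',I/4)\big)\le\|x-x'\|,$$
adding $g'/2$ turns these distance bounds into total variation bounds.

It remains to treat $U$. For any measurable set $E$, the function $F(y)=\mathbb P(y+g'/2\in E)$ has third directional derivatives bounded by an absolute constant. Replace the summands of $U$, one at a time, by Gaussians with the same mean and covariance. By Taylor's formula, this changes the probability of $E$ by at most $C\Lambda^3/\sqrt w$ in total.

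The resulting vector is Gaussian with covariance $\Sigma+(\frac34I-\Sigma)+\frac14I=I$. All errors sum to at most $1/200$ when $C_0$ is large. ∎

**Lemma 2 (one measurement per block).** *Let $1\le M\le k$ and $b\ge\Lambda^2M$. Let $f$ be a function on $\mathcal X^b$ with finitely many values, at most $2^M$ of them unless $M=k$. Under $\lambda^{\otimes b}$, put*
$$p(s)=\mathbb P(f=s),\qquad\Psi=\sum_{i\le b}\psi(X_i),\qquad m_s=\mathbb E[\Psi\mid f=s].$$
*Draw $s,s'$ independently from $p$, set $a=\sqrt{2\pi}\,m_s$, and observe $y\sim\mathcal N(\langle a,\mu\rangle,1)$. Output $s$ if $y>0$, and $s'$ otherwise. Let $q_\mu$ be the law of the output, and $p_\mu$ the law of $f$ under $P_\mu^{\otimes b}$. Then*
$$\mathbb E\,aa^{\mathsf T}\preceq2\pi bI,\qquad\mathbb E\|a\|^4\le Cb^2M^2,$$
*and $\operatorname{KL}(p_\mu\,\|\,q_\mu)\le40b^2\|\mu\|^4$ whenever $b\|\mu\|^2\le1/4$.*

*Proof.* Values with $p(s)=0$ have probability zero under all these laws and are ignored. By Jensen's inequality, $\mathbb E\,m_sm_s^{\mathsf T}\preceq\mathbb E\,\Psi\Psi^{\mathsf T}=bI$.

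If $M=k$, then
$$\mathbb E\|m_s\|^4\le\mathbb E\|\Psi\|^4\le b\Lambda^2k+b^2(k^2+2k)\le4b^2k^2.$$
Otherwise put $t=\sqrt{M/b}\le1/\Lambda$. Since $e^x\le1+x+x^2$ on $[-1,1]$, every unit vector $v$ satisfies $\mathbb Ee^{t\langle v,\Psi\rangle}\le e^{bt^2}=e^M$. Take $v$ parallel to $m_s$ and apply Jensen's inequality given $f=s$. This gives $p(s)e^{t\|m_s\|}\le e^M$, that is,
$$\|m_s\|\le\sqrt{b/M}\,\big(M+\log(1/p(s))\big).$$
As $f$ has at most $2^M$ values, $\mathbb P(\log(1/p(s))>M+u)\le e^{-u}$. The fourth moment bound follows.

For the last claim, let $x_s=\langle\mu,m_s\rangle$. Expanding the likelihood ratio $\prod_i(1+\langle\mu,\psi(X_i)\rangle)$ gives
$$p_\mu(s)=p(s)(1+x_s+e_s),$$
where $e_s$ is the conditional mean of the terms of degree at least two. These terms are orthogonal, so
$$\mathbb Ee_s^2\le(1+\|\mu\|^2)^b-1-b\|\mu\|^2\le b^2\|\mu\|^4.$$

Let $\Phi$ be the standard normal distribution function. Put $\gamma(x)=\Phi(\sqrt{2\pi}\,x)-\frac12$ and $\bar\gamma=\mathbb E\gamma(x_s)$. By construction,
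$$q_\mu(s)=p(s)\big(\tfrac12+\gamma(x_s)\big)+p(s)\big(\tfrac12-\bar\gamma\big)=p(s)\big(1+\gamma(x_s)-\bar\gamma\big).$$
We have $\gamma(0)=0$, $\gamma'(0)=1$ and $|\gamma''|\le2$, so $|\gamma(x)-x|\le x^2$. Since $\mathbb Ex_s=0$, it follows that $|\bar\gamma|\le\mathbb Ex_s^2\le b\|\mu\|^2\le1/4$. Hence $q_\mu\ge p/4$, and
$$\chi^2(p_\mu\,\|\,q_\mu)\le8\,\mathbb Ee_s^2+8\operatorname{Var}\big(\gamma(x_s)-x_s\big)\le8b^2\|\mu\|^4+8\,\mathbb Ex_s^4.$$
Finally,
$$\mathbb Ex_s^4\le\mathbb E\langle\mu,\Psi\rangle^4\le(b\Lambda^2+3b^2)\|\mu\|^4\le4b^2\|\mu\|^4,$$
and $\operatorname{KL}\le\chi^2$. ∎

**Lemma 3 (compressing a Gaussian test).** *Let $0\preceq H\preceq nI$ and $\operatorname{tr}H\le nM$, where $M\ge1$, and let $\phi:\mathbb R^k\to[0,1]$ be measurable. Put $r=\lceil C_1M\rceil$, with $C_1$ a large absolute constant. There is a random pair $(A,\varphi)$, with $r$ rows and $\|A\|_{\rm op}\le1$, such that the probability of $\varphi(400\sqrt n\,A\theta+Z)=1$ is*

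1. *at most $\mathbb E\phi(Z')+0.01$ when $\theta=0$;*
2. *at least $\mathbb E\phi(H^{1/2}\theta+Z')-0.01$ for every $\theta$;*
3. *at least $0.99$ when $\theta^{\mathsf T}H\theta\ge60\sqrt r$.*

*Here $Z$ and $Z'$ are standard Gaussian vectors in $\mathbb R^r$ and $\mathbb R^k$.*

*Proof.* Let $G\in\mathbb R^{r\times k}$ have independent $\mathcal N(0,1/r)$ entries. Put $A=GH^{1/2}/(400\sqrt n)$, and replace it by $0$ if its norm exceeds $1$. By Theorem 5, $\mathbb E\|GH^{1/2}\|_{\rm op}\le2\sqrt n$, so the replacement has probability at most $1/200$. At this cost, we may assume that the observation is
$$u=G\vartheta+Z,\qquad\vartheta=H^{1/2}\theta.$$
Reject if $\|u\|^2\ge r+20\sqrt r$. Otherwise reject with probability $\phi(y)$, where
$$y=\sqrt r\,G^{\mathsf T}u/\|u\|.$$
The matrix $G$ and the uniform variable for this last step are part of the randomness of $\varphi$.

Put $a=\|\vartheta\|/\sqrt r$. Then $u\sim\mathcal N(0,(1+a^2)I_r)$, so $\|u\|^2=(1+a^2)V$ with $V\sim\chi_r^2$. By Chebyshev's inequality, $\mathbb P(|V-r|\ge20\sqrt r)\le1/200$.

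If $\vartheta=0$, then $y$ is exactly standard Gaussian. This proves part 1, and part 2 for such $\theta$. If $\|\vartheta\|^2\ge60\sqrt r$ and $r\ge3600$, then $(1+a^2)(r-20\sqrt r)\ge r+20\sqrt r$. This proves part 3, and part 2 for such $\theta$.

It remains to consider $0<a^2<60/\sqrt r$. Put $e=\vartheta/\|\vartheta\|$ and $\xi=\sqrt r\,Ge$, so that $u=a\xi+Z$. The restriction of $G$ to $e^\perp$ is independent of $(\xi,Z)$. Hence the projection of $y$ onto $e^\perp$ is standard Gaussian and independent of $\langle y,e\rangle=\langle\xi,u\rangle/\|u\|$.

Given $u$, the vector $\xi$ has law $\mathcal N\big(\frac{au}{1+a^2},\frac{I}{1+a^2}\big)$. Therefore
$$\langle y,e\rangle\mid u\ \sim\ \mathcal N\Big(\frac{a\sqrt V}{\sqrt{1+a^2}},\ \frac1{1+a^2}\Big).$$
The target law for this coordinate is $\mathcal N(a\sqrt r,1)$. Since $\mathbb E|\sqrt V-\sqrt r|\le\sqrt2$, comparing means and variances gives
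$$\operatorname{TV}\big(y,\mathcal N(\vartheta,I_k)\big)\le C\big(a+a^3\sqrt r+a^2\big)\le Cr^{-1/4}.$$
For large $C_1$ this is at most $1/200$, which completes part 2. ∎

**Lemma 4 (necessary conditions for feature tests).** *Suppose there is an $(r,n)$-test for $\Theta$, and let $\pi$ be a finitely supported prior with $\pi(\Theta)\ge9/10$. Then there is a matrix $0\preceq H\preceq nI$ of rank at most $r$ such that $\mathbb E_\pi\theta^{\mathsf T}H\theta\ge1$, and*
$$\sup_{\theta\in\mathcal G}\ \mathbb E_{\theta'\sim\pi}\,e^{\langle H\theta,\theta'\rangle}>1.1\quad\text{whenever }\pi(\mathcal G)\ge9/10.$$

*Proof.* The average power exceeds the size by at least $0.9\cdot0.8-0.2>1/2$. So for some fixed $A$, the mixture $\mathbb E_\pi\mathcal N(\sqrt nA\theta,I)$ is at distance at least $1/2$ from $\mathcal N(0,I)$ in total variation. Put $H=nA^{\mathsf T}A$. This distance is at most $\frac12(\mathbb E_\pi\theta^{\mathsf T}H\theta)^{1/2}$, which gives the first claim.

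Suppose the second claim fails for some $\mathcal G$. Conditioning $\pi$ on $\mathcal G$ moves the mixture by at most $1/10$. The conditioned mixture has $\chi^2$-divergence
$$\mathbb E\big[e^{\langle H\theta,\theta'\rangle}\,\big|\,\theta,\theta'\in\mathcal G\big]-1\le\frac{1.1}{0.9}-1<\frac14$$
from $\mathcal N(0,I)$. The original distance is therefore less than $1/10+1/4$, a contradiction. ∎

### A.3 External statements

Besides elementary moment inequalities, we use the standard bounds $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$, $\operatorname{KL}\le\chi^2$ and $\operatorname{TV}\le\frac12\sqrt{\chi^2}$, together with the following two results.

**Theorem 5** (Chevet and Gordon; see [8, Proposition 10.1]). *If $G\in\mathbb R^{r\times k}$ has independent $\mathcal N(0,1/r)$ entries and $T$ is a fixed matrix with $k$ rows, then*
$$\mathbb E\|GT\|_{\rm op}\le\|T\|_{\rm op}+\|T\|_F/\sqrt r.$$

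**Theorem 6** (Hoeffding's inequality). *If $V_1,\ldots,V_\ell$ are independent and $V_i$ takes values in an interval of length $c_i$, then for $t>0$,*
$$\mathbb P\Big(\sum_i(V_i-\mathbb EV_i)\ge t\Big)\le\exp\Big(-\frac{2t^2}{\sum_ic_i^2}\Big).$$
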